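# The exact price of unknown heteroskedasticity: second-order efficiency of adaptive Bayesian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with normal errors whose log-variance is an unknown bounded function of $d$ covariates. To first order, the coefficients can be estimated as well as if the variance were known. We determine the second-order cost exactly. For a fixed number of regressors, a regular design and a wavelet Hölder ball of any smoothness $\alpha>0$, we find the local minimax excess risk over oracle generalized least squares. It has order $n^{-2\alpha/(2\alpha+d)}$, and we give its constant. An analogous formula gives the best possible speed, in Kullback–Leibler divergence, of the Bernstein–von Mises approximation. One prior, flat on the coefficients and independent of $n$ and $\alpha$, attains both bounds. The proofs rest on a finite-sample expansion for general priors on the variance, which also allows a growing number of regressors when the leverages are small.

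**Keywords:** Bayesian linear regression, conditional heteroskedasticity, second-order efficiency, Bernstein–von Mises theorem, adaptation, Dirichlet process.

## 1 Introduction

We consider the regression $Y=X'\beta+\sigma(Z)\xi$, where $\xi$ is standard normal, $\beta$ is the parameter of interest and $\sigma$ is an unknown function on $[0,1]^d$. Our starting point is the paper [S]. For $X=Z$, it studies spline priors whose posteriors contract at the rate $\varepsilon_n=n^{-\alpha/(2\alpha+d)}$, up to logarithms, without knowledge of the smoothness $\alpha$ of $\sigma$.

The purpose of this paper is to find out what such adaptation is worth for $\beta$. First-order theory cannot say. Carroll (1982) and Robinson (1987) showed that estimated weights match generalized least squares (GLS) with the true weights, and Norets (2015) proved a Bernstein–von Mises theorem with the same limit. These limits do not distinguish a good prior for $\sigma$ from a mediocre one.

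We prove three results, for bounded $\log\sigma$ and conditionally on the covariates.

1. Under a flat prior on $\beta$ and the usual prior mass and entropy conditions for $\sigma$, we expand both the risk of the posterior mean and the divergence between the posterior and its known-variance version. The expansion is nonasymptotic and requires only that the maximal leverage be small relative to the complexity of the prior (Theorem 4.1).
2. For a fixed number of regressors and a regular design, we give an explicit local minimax lower bound of order $\varepsilon_n^2$ for each of these two quantities, over wavelet Hölder balls. The bounds apply to all procedures (Theorem 4.3).
3. In the same setting, one prior attains both bounds, constants included, simultaneously for all $\alpha>0$, all radii and all linear contrasts (Theorem 4.4).

Higher-order approximations for particular feasible GLS estimators are due to Rothenberg (1984), for parametric variances, and Linton (1996), for smoothed weights. They do not bound the risk of all estimators from below. Second-order minimax theory was developed by Golubev and Härdle (2002) for partially linear models and by Dalalyan, Golubev and Tsybakov (2006) for a shift in white noise. We take our notion of efficiency from the latter paper, together with the principle that the second-order term is a nonparametric risk for the score.

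On the Bayesian side, Yang, Cheng and Dunson (2015) bounded the total variation error in semiparametric Bernstein–von Mises theorems by about $\sqrt n\,\varepsilon_n^2$, which tends to zero only for $\alpha>d/2$. Rosa (2026) obtained quantitative upper bounds by Stein's method. In our model, Theorem 4.4 gives total variation error $O(\varepsilon_n)$ for every $\alpha>0$. We know of no earlier result that identifies the optimal speed and constant in a semiparametric Bernstein–von Mises theorem with a nuisance function of unknown smoothness, or that attains such a second-order bound adaptively with a posterior.

Our prior is a Bayesian counterpart of the block empirical Bayes method of Zhang (2005), which is exactly minimax in white noise. Bayes compound rules with a prior on the mixing law were studied by Datta (1991), and block priors with exact rates by Gao and Zhou (2016). The use of sign symmetry in feasible GLS goes back to Kakwani (1967). The orthogonal decomposition of its error is as in Kackar and Harville (1984). The main new tool is inequality (18), which transfers sign symmetry from the posterior with $\beta$ known to the actual posterior.

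Section 2 sets up the model and Section 3 reviews wavelets. Section 4 states the results and Section 5 concludes. Lemmas, proofs and one auxiliary theorem are in the Appendix.

## 2 General model setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]^d$. For a function $v$, put $|v|_n^2=\sum_{i\le n}v(Z_i)^2$. The Kullback–Leibler divergence is $K(P,Q)=\int\log(dP/dQ)\,dP$, covering numbers are denoted by $\mathcal N$, and $\phi$ is the standard normal density in any dimension. For a measure $\mu$, $\mu(F)$ is the integral of $F$. The constants $C,c>0$ may change from line to line. Throughout,
$$\varepsilon_n=n^{-\alpha/(2\alpha+d)},\qquad N_n=n\varepsilon_n^2 .$$

### 2.2 The model and two measures of loss

We observe
$$Y_i=X_i'\beta+e^{-f(Z_i)/2}\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where the $\xi_i$ are independent $N(0,1)$ variables and $f=-\log\sigma^2$ satisfies $\|f\|_\infty\le B$. We condition on the covariates $X_i\in\mathbb R^p$ and $Z_i\in[0,1]^d$, and assume that the $X_i$ span $\mathbb R^p$.

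The prior is Lebesgue measure on $\beta$ times a probability $\Pi$ on functions $\tilde f$ bounded by $B$. The marginal posterior of $\beta$ is then proper. We denote it by $\Pi_n$ and its mean by $\bar\beta$.

Let $\mathcal I_f=\sum_i e^{f(Z_i)}X_iX_i'$, and let $\hat\beta_f$ be the GLS estimator with the true weights. A statistician who knew $f$ would report the posterior $N(\hat\beta_f,\mathcal I_f^{-1})$. For a contrast $x\ne0$, an estimator $\tilde\beta$ and a data-dependent distribution $\tilde Q$, define
$$\mathcal R_x(\tilde\beta)=\frac{E(x'\tilde\beta-x'\beta)^2}{x'\mathcal I_f^{-1}x}-1,\qquad \mathcal K(\tilde Q)=E\,K\big(N(\hat\beta_f,\mathcal I_f^{-1}),\tilde Q\big).$$
The first is the relative excess risk over oracle GLS. The second, for $\tilde Q=\Pi_n$, is the error in the Bernstein–von Mises theorem. By Pinsker's inequality, the expected total variation error is at most $\sqrt{\mathcal K/2}$.

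## 3 A preliminary introduction to wavelets

### 3.1 Bases and smoothness classes

Fix a continuously differentiable tensor-product wavelet basis $(\psi_\lambda)$ of $L^2[0,1]^d$, as constructed by Cohen, Daubechies and Vial (1993). Its levels are $j\ge j_0\ge1$, and we include the initial scaling functions in level $j_0$. We use the following standard properties.

At level $j>j_0$, each dyadic cube of side $2^{-j}$ carries $2^d-1$ wavelets, supported within distance $C2^{-j}$ of it. They satisfy $\|\psi_\lambda\|_\infty\le C2^{jd/2}$ and $\|\nabla\psi_\lambda\|_\infty\le C2^{j(d/2+1)}$. The span $V_J$ of the levels $j\le J$ contains the constants. It has an orthonormal basis of scaling functions with the same localization and bounds at scale $2^{-J}$.

With $f_\lambda=\int f\psi_\lambda$, let
$$\mathcal H(\alpha,L)=\{f:\ |f_\lambda|\le L2^{-j(\alpha+d/2)}\text{ for all }j\text{ and all }\lambda\text{ at level }j\}.$$
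For noninteger $\alpha$ below the regularity of the basis, this is a ball of $C^\alpha$ in an equivalent norm. For every $\alpha>0$, its members are uniformly Hölder continuous with some positive exponent.

A *block* $k$ at level $j$ consists of the level-$j$ basis functions whose cubes lie in one dyadic cube of side $2^{-\lfloor j/2\rfloor}$. We write $z_k$ for the centre of that cube and $m_k\asymp2^{jd/2}$ for the size of the block.

### 3.2 The bounded normal mean

For a distribution $G$, let $\operatorname{mmse}(G)$ be the Bayes risk under squared error of estimating $\tau\sim G$ from $\tau+N(0,1)$. Put
$$\rho(t)=\sup\{\operatorname{mmse}(G):G[-t,t]=1\}.$$
This is the minimax risk for a normal mean bounded by $t$ (Donoho, Liu and MacGibbon, 1990). We have $0<\rho(t)\le\min(t^2,1)$. Since less noise lowers the Bayes risk,
$$\rho(t)\le\rho(at)\le a^2\rho(t)\qquad(a\ge1). \tag{2}$$

## 4 Adaptive second-order results

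### 4.1 General priors and the hierarchical Gaussian spline prior

We standardize at the true $f$. Let $U$ be the $n\times p$ matrix with rows $u_i'$, where $u_i=e^{f(Z_i)/2}\mathcal I_f^{-1/2}X_i$, so that $U'U=I$. The maximal leverage is $h=\max_i|u_i|^2$. Put
$$\gamma=U'\xi,\qquad r=\xi-U\gamma,\qquad \hat x=\mathcal I_f^{-1/2}x/|\mathcal I_f^{-1/2}x|.$$
For a candidate $\tilde f$, let $\delta_i=e^{\tilde f(Z_i)-f(Z_i)}-1$ and $D_\delta=\operatorname{diag}(\delta_i)$, and define
$$T_\delta=U'D_\delta r,\qquad A_\delta=U'D_\delta U .$$
Let $\mu$ be the posterior of $\tilde f$ when the true $\beta$ is known, and let $\bar\delta=\mu(\delta)$. We use the following condition.

**(A1)** There are numbers $R\ge R_0\ge\log n$ and a set $\mathcal F$ such that
$$\Pi(|\tilde f-f|_n^2\le R_0)\ge e^{-R_0},\qquad \Pi(\mathcal F^c)\le e^{-C_0R_0},\qquad \log\mathcal N(\sqrt R,\mathcal F,|\cdot|_n)\le R .$$

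**Theorem 4.1.** *There are constants $C_0,c_0,C$, depending only on $B$, with the following property. Let $n\ge3$, let (A1) hold, and suppose that $\chi=hR\log^2n\le c_0$. Then for every $x\neq0$,*
$$\big|\mathcal R_x(\bar\beta)-E(\hat x'T_{\bar\delta})^2\big|\le C\chi^{3/2}, \tag{3}$$
$$\big|\mathcal K(\Pi_n)-\tfrac12E|T_{\bar\delta}|^2-\tfrac14E\|A_{\bar\delta}\|_F^2\big|\le C\chi^{3/2}, \tag{4}$$
*and $E|T_{\bar\delta}|^2+E\|A_{\bar\delta}\|_F^2\le C\chi$.*

The design and the dimension $p$ enter only through $h$. In particular, there is no requirement that $R=o(\sqrt n)$, which would correspond to $\alpha>d/2$.

The theorem applies to the prior of [S, Section 4.1]. There $\sigma=\tilde\Psi(W)$, where $W$ is the process of Theorem C.1 below, built from splines of order $q$. The link $\tilde\Psi$ is a logistic or normal distribution function, rescaled to have range $(\underline\sigma,\overline\sigma)$ with $0<\underline\sigma<\overline\sigma<\infty$.

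**Corollary 4.2.** *For this prior, suppose that $\tilde\Psi^{-1}(\sigma)\in C^\alpha([0,1]^d)$ for an integer $1\le\alpha<q$. If $h=O(p/n)$ and $p\varepsilon_n^2\log^3n\to0$, then $\mathcal R_x(\bar\beta)+\mathcal K(\Pi_n)=O(p\varepsilon_n^2\log^3n)$.*

### 4.2 The second-order efficiency bound

From now on $p$ is fixed and the design is regular in the following sense.

**(A2)** The $X_i$ are bounded. There are a Hölder continuous function $g>0$ and a Hölder continuous positive semidefinite matrix function $\Omega$ on $[0,1]^d$, with $\int\Omega$ nonsingular, such that the following holds. For every $a<1$ there is $c>0$ such that, for large $n$ and all dyadic cubes $Q$ of volume $|Q|\ge n^{-a}$,
$$\Big|\frac1n\sum_{Z_i\in Q}1-\int_Qg\Big|+\Big\|\frac1n\sum_{Z_i\in Q}X_iX_i'-\int_Q\Omega\Big\|_F\le n^{-c}|Q| .$$

Suppose that the covariates are i.i.d., $X$ is bounded, $EXX'$ is nonsingular, $Z$ has a positive Hölder density $g$, and $\Omega(z)=g(z)E(XX'\mid Z=z)$ is Hölder. Then (A2) holds almost surely, by Bernstein's inequality and the Borel–Cantelli lemma. This includes the case $X=Z$.

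Fix $f_0\in\mathcal H(\alpha,L)$ with $\|f_0\|_\infty<B$, and consider the neighbourhood
$$\mathcal H_n=\{f\in\mathcal H(\alpha,L):\|f-f_0\|_\infty\le1/\log n\}.$$
With $\mathcal I_0=\int e^{f_0}\Omega$, define the weights
$$\omega_x=e^{f_0}\,\frac{x'\mathcal I_0^{-1}\Omega\,\mathcal I_0^{-1}x}{x'\mathcal I_0^{-1}x},\qquad \omega_*=e^{f_0}\operatorname{tr}(\mathcal I_0^{-1}\Omega).$$
They integrate to $1$ and $p$ respectively. For either weight, put
$$\mathcal E_n(\omega)=\frac{2(2^d-1)}n\int\frac{\omega(z)}{g(z)}\sum_{j\ge j_0}2^{jd}\,\rho\Big(L2^{-j(\alpha+d/2)}\sqrt{ng(z)/2}\Big)\,dz. \tag{5}$$
By the bounds on $\rho$, we have $\mathcal E_n(\omega)\asymp\varepsilon_n^2$.

**Theorem 4.3.** *Assume (A2), and let $\alpha,L>0$. With infima over all estimators and all data-dependent distributions,*
$$\inf_{\tilde\beta}\sup_{\beta\in\mathbb R^p,\,f\in\mathcal H_n}\mathcal R_x(\tilde\beta)\ge(1-o(1))\,\mathcal E_n(\omega_x),$$
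$$\inf_{\tilde Q}\sup_{\beta\in\mathbb R^p,\,f\in\mathcal H_n}\mathcal K(\tilde Q)\ge(1-o(1))\,\tfrac12\mathcal E_n(\omega_*).$$

The first bound remains valid in any larger model, for instance one that assumes only a zero conditional mean for the errors. It says that not knowing $\sigma$ is as costly as discarding about $n\mathcal E_n(\omega_x)\asymp n^{d/(2\alpha+d)}$ observations.

### 4.3 Block Dirichlet process prior

We construct $\Pi$ in three stages.

1. Draw $J\ge j_0$ with probability proportional to $\exp(-2^{Jd}/J)$.
2. Independently for each block at a level $j\le J$, draw $P$ from the Dirichlet process whose base measure is the uniform probability on $[-H_{jJ},H_{jJ}]$, where $H_{jJ}=Je^{-\sqrt j}2^{-jd/2}$. Draw the coefficients $\theta_\lambda$ of the block independently from $P$. Set $\theta_\lambda=0$ above level $J$.
3. Put $W=\sum_\lambda\theta_\lambda\psi_\lambda$ and $\tilde f=(-B)\vee(W\wedge B)$.

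This prior depends only on $B$ and the basis.

**Theorem 4.4.** *For this prior, every design satisfying (A2), all $\alpha,L>0$, every $f_0$ as above and every $x\ne0$,*
$$\sup_{\beta\in\mathbb R^p,\,f\in\mathcal H_n}\mathcal R_x(\bar\beta)=(1+o(1))\,\mathcal E_n(\omega_x),\qquad \sup_{\beta\in\mathbb R^p,\,f\in\mathcal H_n}\mathcal K(\Pi_n)=(1+o(1))\,\tfrac12\mathcal E_n(\omega_*).$$

Thus both bounds in Theorem 4.3 are exact. No procedure, even one tuned to $\alpha$, $L$, the design and the contrast, improves on this posterior to second order in the local minimax sense.

## 5 Conclusions

The adaptive rate for the variance function governs inference on the coefficients. Its square is the order of the minimax excess risk and of the optimal Bernstein–von Mises error, and a single posterior attains the constants in both.

Our upper bounds use normal errors, a flat prior on $\beta$ and a known bound on the log-variance. The constants are proved for fixed $p$ and depend on the wavelet norm defining the Hölder ball. The exact bound under non-normal errors, and the constant for growing $p$, remain open.

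## A Useful lemmas

An event is *rare* if its probability is $O(n^{-20})$. The likelihood ratios of $\xi$ and of $r$ are
$$\ell(\xi)=\prod_i(1+\delta_i)^{1/2}e^{-\delta_i\xi_i^2/2},\qquad \ell^r=E(\ell\mid r).$$
Thus $d\mu\propto\ell\,d\Pi$. Define $\nu$ by $d\nu\propto\ell^r\,d\Pi$. The first lemma follows the testing method of Ghosal and van der Vaart (2007).

**Lemma A.1.** *Let (A1) hold with $C_0=C_0(B)$ large, and let $h\le1/4$. Then the set $\{|\tilde f-f|_n^2>CR\}$, and any event of prior probability at most $e^{-C_0R_0}$, have expected mass at most $Cn^{-40}$ under both $\mu$ and $\nu$. Here $C$ depends only on $B$.*

*Proof.* For one observation,
$$\log E\ell^t=\tfrac t2\log(1+\delta)-\tfrac12\log(1+t\delta).$$
Hence there is $s=s(B)>0$ such that, for any two functions $f_1,f_2$ bounded by $B$, the moments of orders $-s$ and $1+s$ of their likelihood ratio are at most $\exp(C|f_1-f_2|_n^2)$.

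Restrict $\Pi$ to the ball in (A1) and apply Jensen's and Markov's inequalities to the moment of order $-s$. Both $\int\ell\,d\Pi$ and $\int\ell^r d\Pi$ exceed $e^{-C_1R_0}$, except with probability $2n^{-40}$. Since $E\ell=E\ell^r=1$, the claim on events of small prior probability follows with $C_0=C_1+40$.

Let $f_1$ be the centre of a ball covering $\mathcal F$. We may take it bounded by $B$. Put $w_i=e^{f(Z_i)-f_1(Z_i)}-1$ and $P_\perp=I-UU'$. Under $f_1$, the covariance of $r$ is $P_\perp+P_\perp D_wP_\perp$, with eigenvalues in $[e^{-2B},e^{2B}]$ on the range of $P_\perp$. Minus the logarithm of the Hellinger affinity between the two laws of $r$ is therefore at least a constant times
$$\|P_\perp D_wP_\perp\|_F^2=\sum_iw_i^2(1-2|u_i|^2)+\|U'D_wU\|_F^2\ge\tfrac12|w|^2 .$$
So the likelihood ratio test based on $r$ has both errors at most $\exp(-c|f_1-f|_n^2)$. By Hölder's inequality, its type II error on the ball around $f_1$ is at most $\exp(CR-c|f_1-f|_n^2)$.

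Take the maximum of the at most $e^R$ tests whose centres satisfy $|f_1-f|_n^2\ge C'R$, with $C'$ large. Both of its errors are at most $e^{-(C_1+40)R}$. This test depends only on $r$, so together with the denominator bounds it proves the claim for both $\mu$ and $\nu$. ∎

For the next three lemmas, assume (A2) and $f\in\mathcal H(\alpha,L)$ with $\|f\|_\infty\le B$. All estimates are uniform in $f$. Choose levels such that
$$2^{j_*d}\asymp N_n,\qquad 2^{j_1d}\asymp N_n/\log^3n,\qquad 2^{j_2d}\asymp N_n\log^3n .$$
A superscript $\circ$ denotes the part of a function or coefficient vector on the levels $j<j_1$. In sums over $\lambda$, the index $k$ is the block containing $\lambda$.

**Lemma A.2.** *Let $(a_i,w)$ be either $(1,g)$ or $(e^{f(Z_i)}X_i'\Sigma X_i,\ e^f\operatorname{tr}(\Sigma\Omega))$, where $\|\Sigma\|_F\le C$. For all $W\in V_{j_2}$, with $\Delta=W-f$,*
$$\frac1n\sum_ia_i\Delta(Z_i)^2=\int w(\Delta^\circ)^2+\sum_{j\ge j_1}w(z_k)\Delta_\lambda^2+O(n^{-c})(\|\Delta\|_2^2+\varepsilon_n^2), \tag{6}$$
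$$\Big|\frac1n\sum_ia_i\Delta(Z_i)\Big|\le C\|\Delta^\circ\|_2+Cn^{-c}(\|\Delta\|_2+\varepsilon_n). \tag{7}$$
*Outside a rare event, (6) also holds with $a_i\xi_i^2$ in place of $a_i$, simultaneously in $W$ and $\Sigma$. Moreover, $n^{-1}\sum_i\psi_\lambda(Z_i)^2=\int g\psi_\lambda^2+O(n^{-c})$ on the levels $j\le j_2$.*

*Proof.* Let $2^{j_3d}\asymp\sqrt{nN_n}$. Partition $[0,1]^d$ into dyadic cubes $Q$ of side at most $n^{-c}2^{-j_3}$ and volume at least $n^{-a}$, for some $a<1$. By (A2) and the Hölder continuity of $f$,
$$\frac1n\sum_{Z_i\in Q}a_i=\int_Qw+O(n^{-c}|Q|).$$
Bernstein's inequality, applied entrywise to $X_iX_i'$, gives the same for $a_i\xi_i^2$ outside a rare event.

For $v\in V_{j_3}$, the scaling function expansion gives
$$\sum_Q|Q|\sup_Qv^2\le C\|v\|_2^2,\qquad \sum_Q|Q|(\operatorname{osc}_Qv)^2\le Cn^{-c}\|v\|_2^2 .$$
Therefore $n^{-1}\sum_ia_iv(Z_i)\tilde v(Z_i)=\int wv\tilde v+O(n^{-c})\|v\|_2\|\tilde v\|_2$ for $v,\tilde v\in V_{j_3}$. This proves the last assertion. The part of $f$ above level $j_3$ has supremum norm $O(n^{-c}\varepsilon_n)$. So we may replace the left sides of (6) and (7) by $\int w\Delta^2$ and $|\int w\Delta|$.

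Finally, write
$$w(\Delta-\Delta^\circ)=\sum_{j\ge j_1}w(z_k)\Delta_\lambda\psi_\lambda+\sum_{j\ge j_1}\Delta_\lambda\,(w-w(z_k))\psi_\lambda .$$
By bounded overlap of supports and Hölder continuity, level $j$ of the second sum has norm at most $C2^{-cj}\|\Delta\|_2$. The whole second sum thus has norm $O(n^{-c})\|\Delta\|_2$. The first sum is orthogonal to $\Delta^\circ$ and to the constants. Both (6) and (7) follow. ∎

Define normalized coefficients and scores by
$$s_k=\sqrt{\frac2{ng(z_k)}},\qquad \tau_\lambda=\frac{f_\lambda}{s_k},\qquad \zeta_\lambda=\frac{s_k}2\sum_i\psi_\lambda(Z_i)(1-\xi_i^2),\qquad y_\lambda=\tau_\lambda+\zeta_\lambda .$$
On the levels $j\ge j_1$ we have $|\tau_\lambda|\le M$, where $M\ge\log n$ is a fixed power of $\log n$. Let $G_k$ be the empirical distribution of the $\tau_\lambda$ in block $k$.

**Lemma A.3.** *Uniformly on the levels $j_1\le j\le j_2$, the law of $\zeta_\lambda$ is within $O(n^{-c})$ of $N(0,1)$ in Kolmogorov distance. Outside a rare event, $|\zeta_\lambda|\le C\sqrt{\log n}$ on all levels $j\le j_2$, and*
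$$\frac1{m_k}\sum_{\lambda\in k}\tau_\lambda^lF(y_\lambda)=E\,\tau^lF(\tau+\zeta)+O(n^{-c}),\qquad l=0,1,2. \tag{8}$$
*Here $\tau\sim G_k$ and $\zeta\sim N(0,1)$ are independent. Formula (8) holds simultaneously for all blocks on the levels $j_1\le j\le j_2$ and all $C^1$ functions with $|F(y)|+|F'(y)|\le C(M+|y|)^4$.*

*Proof.* The score $\zeta_\lambda$ is a linear combination of the variables $1-\xi_i^2$, with coefficients $O(n^{-c})$. By Lemma A.2 its variance is bounded, and equals $1+O(n^{-c})$ if $j\ge j_1$. The first two claims follow from the Berry–Esseen theorem and Bernstein's inequality.

Each block splits into boundedly many families of wavelets with disjoint supports. Within a family the scores are independent. Also $m_k\ge n^c$. Apply Hoeffding's inequality, with a union bound over the values $\tau_\lambda$ and a grid of mesh $1/n$ in $[-2M,2M]$. Outside a rare event, the empirical distribution function of $(\tau_\lambda,y_\lambda)$ is then uniformly within $O(n^{-c})$ of that of $(\tau,\tau+\zeta)$.

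Integration by parts on $[-M,M]\times[-2M,2M]$ gives (8), since it costs only a power of $M$. The normal tail outside this rectangle is negligible. ∎

For a block $k$, put
$$q_k=\phi*G_k,\qquad \kappa_k=K(q_k,\phi),\qquad \hat t_\lambda=y_\lambda+(\log q_k)'(y_\lambda).$$
Thus $\hat t_\lambda$ is the Bayes rule for $G_k$, evaluated at $y_\lambda$. Let $\Pi_k$ be the law of $(t_\lambda)=(\theta_\lambda/s_k)$ on the block, given $J$, under the prior of Section 4.3. For $a\in\mathbb R^{m_k}$, define
$$F_k(a)=\log\int\exp\sum_{\lambda\in k}\Big\{y_\lambda t_\lambda-\tfrac12t_\lambda^2+a_\lambda(t_\lambda-\hat t_\lambda)\Big\}\,d\Pi_k(t).$$
The idea of controlling the derivative of a normal mixture through the mixture itself, used in the next proof, comes from Jiang and Zhang (2009).

**Lemma A.4.** *Outside the rare event of Lemma A.3, for all blocks with $j_1\le j\le J\le j_2$, all $a$ and all $\Lambda\ge M^2$,*
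$$F_k(0)=m_k\kappa_k+O(m_kn^{-c}), \tag{9}$$
$$F_k(a)\le m_k\kappa_k+C\Lambda|a|^2+Cm_k(M^4\Lambda^{-4/3}+n^{-c}). \tag{10}$$

*Proof.* We drop the index $k$. For large $n$, we have $|y_\lambda|\le2M$ and $M\le H_{jJ}/s\le n$. By (8),
$$\sum_\lambda\log(q/\phi)(y_\lambda)=m\kappa+O(mn^{-c}). \tag{11}$$

*Lower bound in (9).* Divide $[-M,M]$ into $O(M\sqrt m)$ intervals $I_l$ of length between $m^{-1/2}/2$ and $m^{-1/2}$. Each has base measure $b_l\ge n^{-2}$. Consider an assignment $\lambda\mapsto l(\lambda)$ of coordinates to intervals, with counts $n_l$. Its prior probability is
$$\frac1{m!}\prod_lb_l(b_l+1)\cdots(b_l+n_l-1)\ge n^{-CM\sqrt m}\,\frac{\prod_ln_l!}{m!}\ge n^{-CM\sqrt m}\prod_\lambda G(I_{l(\lambda)}).$$
The last step holds because a multinomial probability is at most one. Within an interval, $\log\phi(y_\lambda-t)$ varies by at most $3M/\sqrt m$. Summing over assignments gives
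$$F(0)\ge\sum_\lambda\log(q/\phi)(y_\lambda)-CM\sqrt m\log n .$$
Now apply (11).

*Proof of (10).* Condition on the random measure $P$ and put $q_P=\phi*P$. Then
$$\int\phi(y-t)e^{at}dP(t)=q_P(y+a)e^{ay+a^2/2}.$$
Also $(\log q)''\le M^2-1$, because $(\log q)''+1$ is a posterior variance under $G$. Hence
$$F(a)\le\sum_\lambda\log(q/\phi)(y_\lambda)+\tfrac12M^2|a|^2+\sup_P\sum_\lambda\log(q_P/q)(y_\lambda+a_\lambda). \tag{12}$$

Fix $P$, and put $\tilde q=(q_P+q)/2$ and $u=\log(\tilde q/q)$. Then $\log(q_P/q)\le2u$. For any normal mixture $\tilde q$, Jensen's inequality bounds the posterior mean of $(t-y)^2$ by $-2\log(\sqrt{2\pi}\,\tilde q(y))$. Both $q$ and $\tilde q$ are at least $\phi(|y|+M)/2$. Writing $D=(|y|+M)^2$, we obtain
$$-\log2\le u\le CD,\qquad |u'|+|q'/q|\le C\sqrt D,\qquad |u''|\le CD .$$
Consequently, for $|y|\le2M$ and all $a$,
$$u(y+a)\le u(y)+au'(y)+CM^2a^2 .$$
For $|a|\le1$ this is Taylor's formula, and for $|a|>1$ it follows from the bounds on $u$ and $u'$. By (8), the last sum in (12) is therefore at most
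$$m\int(2u+u'^2/\Lambda)\,q+C\Lambda|a|^2+Cmn^{-c}.$$

Let $\bar K=K(q,\tilde q)=-\int uq$. Since $|u|\le2|e^u-1|$, Pinsker's inequality gives $\int|u|q\le C\bar K^{1/2}$. Integration by parts and the Cauchy–Schwarz inequality yield
$$\int u'^2q=-\int u\,(u''+u'q'/q)\,q\le C\int|u|Dq\le CM^3\bar K^{1/4}.$$
Finally,
$$-2\bar K+CM^3\bar K^{1/4}/\Lambda\le CM^4\Lambda^{-4/3}.$$
This proves (10). Taking $a=0$ and letting $\Lambda\to\infty$ gives the upper bound in (9). ∎

The last lemma is the argument of Girshick and Savage (1951) for the minimaxity of the Pitman estimator.

**Lemma A.5.** *For any $\Pi$, $\tilde\beta$ and $\tilde Q$, with $f$ drawn from $\Pi$,*
$$\sup_\beta\int E(x'\tilde\beta-x'\beta)^2d\Pi\ge\int E(x'\bar\beta-x'\beta)^2d\Pi,\qquad \sup_\beta\int\mathcal K(\tilde Q)\,d\Pi\ge\int\mathcal K(\Pi_n)\,d\Pi .$$

*Proof.* Let $e$ be the error vector, $o(\cdot)$ the ordinary least squares map, and $e^\perp$ the least squares residual. The data are equivalent to $(o(Y),e^\perp)$. After translating the action by $-o(Y)$, each loss depends only on that action and on $(f,e)$.

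Draw $\beta$ uniformly from a ball of radius $S$. The joint law of $(f,e,o(Y))$ dominates a product measure. Its first factor is the law of $(f,e)$ restricted to $\{|o(e)|\le l\}$. Its second factor is $(1-l/S)^p$ times the uniform law on the ball of radius $S-l$. Let $S\to\infty$. The supremum of the risk is then at least the infimum, over rules depending only on $e^\perp$, of
$$E\big[\text{loss}\cdot1\{|o(e)|\le l\}\big].$$

For squared error, the minimizer is the conditional mean of $-x'o(e)$ given $e^\perp$ and $|o(e)|\le l$. For the divergence, it is the corresponding conditional mixture of the translated oracle laws. As $l\to\infty$, these converge, the second in total variation, to the translated posterior mean and the translated posterior. Fatou's lemma and lower semicontinuity of $K$ complete the proof. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 4.1 and Corollary 4.2

For a candidate coefficient $\tilde\beta$, put $b=\mathcal I_f^{1/2}(\tilde\beta-\hat\beta_f)$. The oracle posterior of $b$ is $\phi$. The joint posterior of $(b,\tilde f)$ is proportional to $\ell(r-Ub)\phi(b)\,db\,d\Pi$. Its $\tilde f$-marginal is thus $\nu$, and given $\tilde f$, the density of $b$ is
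$$\pi_\delta=N\big(b_\delta,(I+A_\delta)^{-1}\big),\qquad b_\delta=(I+A_\delta)^{-1}T_\delta .$$
The marginal density of $b$ is $\bar\pi=\nu(\pi_\delta)$. The eigenvalues of $I+A_\delta$ lie in $[e^{-2B},e^{2B}]$, so
$$K_\delta:=K(\phi,\pi_\delta)\le C(|T_\delta|^2+\|A_\delta\|_F^2)\le C(|\xi|^2+n). \tag{13}$$
The true $\beta$ corresponds to $b=-\gamma$, and $\gamma\sim N(0,I)$ is independent of $r$. Bayes' formula gives
$$\frac{d\mu}{d\nu}=\frac{\pi_\delta(-\gamma)}{\bar\pi(-\gamma)}. \tag{14}$$
We take $c_0$ small, so that $h\le1/4$. Note also that $\chi\ge1/n$.

*Step 1: random signs.* The measure $\mu$ depends on $\xi$ only through the $|\xi_i|$. If $\tilde f$ is drawn from $\mu$, the signs of the $\xi_i$ are therefore uniform and independent of $(\tilde f,(|\xi_i|))$. Moreover,
$$T_\delta=\sum_i\xi_i(\delta_iI-A_\delta)u_i,\qquad \sum_i|(\delta_iI-A_\delta)u_i|^2+\|A_\delta\|_F^2=\sum_i|u_i|^2\delta_i^2 . \tag{15}$$
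On $\mathcal C=\{|\tilde f-f|_n^2\le CR\}$, the last sum is at most $ChR$. The event $\mathcal S=\{\max_i\xi_i^2\le100\log n\}$ has probability at least $1-2n^{-40}$.

For vectors $v_i$ and independent uniform signs,
$$E\exp\frac{|\sum_i\pm v_i|^2}{4\sum_i|v_i|^2}\le\sqrt2 .$$
To see this, write $e^{|v|^2/2}=\int e^{v'z}\phi(z)\,dz$ and use $\cosh t\le e^{t^2/2}$. It follows that
$$E\Big[1_{\mathcal S}\int_{\mathcal C}\exp\Big(\frac{|T_\delta|^2\log n}{C_2\chi}\Big)d\mu\Big]\le2 . \tag{16}$$

*Step 2: transfer to $\nu$.* Let $\mathcal S_r=\{b:r-Ub\in\mathcal S\}$. Except with probability $4n^{-40}$, we have $\int_{\mathcal S_r}\phi\ge1/2$. For such $r$, the Cauchy–Schwarz and Jensen inequalities give
$$\int_{\mathcal S_r}\frac{\phi\,\pi_\delta}{\bar\pi}\ge\Big(\int_{\mathcal S_r}\sqrt{\phi\,\pi_\delta}\Big)^2\ge\tfrac14e^{-2K_\delta-2}, \tag{17}$$
where we used $\int\phi\log_+(\phi/\pi_\delta)\le K_\delta+1$. By (14), as measures in $\tilde f$,
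$$E\big[1_{\mathcal S}\,\mu(d\tilde f)\mid r\big]\ge\tfrac14e^{-2K_\delta-2}\,\nu(d\tilde f). \tag{18}$$

The integrand in (16) is a function of $(r,\tilde f)$. Insert (18) and use (13). For small $c_0$, the factor $e^{-2K_\delta}$ costs a constant and at most half of the exponent in (16). So $\nu$ satisfies a bound of the same form on the event $\{\int_{\mathcal S_r}\phi\ge1/2\}$. By Markov's inequality and Lemma A.1, the set $\mathcal G=\{|T_\delta|^2+\|A_\delta\|_F^2\le C\chi\}$ satisfies
$$E\mu(\mathcal G^c)+E\nu(\mathcal G^c)\le Cn^{-40}. \tag{19}$$
In view of (13), contributions from $\mathcal G^c$ to the moments below are $O(n^{-10})$. In particular, Jensen's inequality gives the last assertion of the theorem.

*Step 3: the posterior mean.* By (14),
$$E[K(\nu,\mu)\mid r]=\nu(K_\delta)-K(\phi,\bar\pi)\le\nu(K_\delta).$$
Pinsker's inequality and (19) give $E\|\nu-\mu\|_{TV}^2\le C\chi$. Since $T_\delta$ and $A_\delta$ are linear in $\delta$ and are $O(\sqrt\chi)$ on $\mathcal G$,
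$$E|\nu(T_\delta)-T_{\bar\delta}|^2+E\|\nu(A_\delta)-A_{\bar\delta}\|_F^2\le C\chi^2 . \tag{20}$$
On $\mathcal G$ we also have $|b_\delta-T_\delta|\le C\chi$. Thus $\bar b=\nu(b_\delta)$ satisfies $E|\bar b-T_{\bar\delta}|^2\le C\chi^2$.

Now $\mathcal I_f^{1/2}(\bar\beta-\beta)=\gamma+\bar b$, and $\bar b$ is a function of $r$. Hence
$$\mathcal R_x(\bar\beta)=E(\hat x'\bar b)^2\ge0, \tag{21}$$
and (3) follows.

*Step 4: the divergence.* We have $\pi_\delta/\phi=\exp(P_\delta-K_\delta)$, where
$$P_\delta(b)=b'T_\delta-\tfrac12(b'A_\delta b-\operatorname{tr}A_\delta),\qquad \int P_\delta^2\phi=|T_\delta|^2+\tfrac12\|A_\delta\|_F^2 .$$
Diagonalizing $A_\delta$ shows that $\int\exp\{|P_\delta|/(C\sqrt\chi)\}\phi\le C$ on $\mathcal G$, with constants free of $p$. For small $c_0$, it follows that in $L^6(\phi)$
$$\|\pi_\delta/\phi-1-P_\delta\|\le C\chi,\qquad \|P_\delta\|\le C\sqrt\chi,\qquad \|\phi/\pi_\delta\|\le C .$$

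Suppose that $\epsilon=\nu(\mathcal G^c)\le1/2$, and let $\nu'=\nu(\cdot\mid\mathcal G)$. By convexity, the three bounds pass to $L_1=\nu'(\pi_\delta)/\phi$ and $\nu'(P_\delta)$. Use the inequality
$$\big|-\log t+(t-1)-\tfrac12(t-1)^2\big|\le C|t-1|^3(1+1/t)$$
to obtain
$$-\int\phi\log L_1=\tfrac12|\nu'(T_\delta)|^2+\tfrac14\|\nu'(A_\delta)\|_F^2+O(\chi^{3/2}).$$

Write $\bar\pi/\phi=(1-\epsilon)L_1+\epsilon L_2$, where $\int\phi L_2=1$. Then $\log(\bar\pi/\phi)-\log L_1$ lies between $\log(1-\epsilon)$ and $\sqrt{\epsilon L_2/L_1}$. Its $\phi$-integral is therefore $O(\sqrt\epsilon)$. If $\epsilon>1/2$, we use $0\le K(\phi,\bar\pi)\le\nu(K_\delta)$ and (13). Taking expectations and applying (19) and (20) proves (4). ∎

For Corollary 4.2, note that $\tilde f$ is a Lipschitz function of $W$. Theorem C.1 thus gives (A1) with $R_0$ and $R$ both $O(N_n\log n)$. Then $\chi=O(p\varepsilon_n^2\log^3n)$, and Theorem 4.1 applies. ∎

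### B.2 Reduction to the estimation of the log-variance

Assume (A2) and $f\in\mathcal H_n$. Let $\eta_n=\exp(-c\sqrt{\log n})$. This sequence is smaller than every negative power of $\log n$ for large $n$. Let $\Pi$ be the law of $(-B)\vee(W\wedge B)$ for some random function $W$. Let $\mathcal W$ be a set of parameter values on which
$$W\in V_{j_2},\qquad \|W-f\|_2^2\le\varepsilon_n^2\log^5n,\qquad \|W-f\|_\infty\le\eta_n . \tag{22}$$
Put $\bar\Delta=\mu(W-f\mid\mathcal W)$.

**Lemma B.1.** *Suppose that, uniformly over a subset of $\mathcal H_n$, condition (A1) holds with $R\le N_n\log^5n$, and*
$$E\mu(\mathcal W^c)=O(n^{-40}),\qquad E\|\bar\Delta\|_2^2=O(\varepsilon_n^2),\qquad E\|\bar\Delta^\circ\|_2^2=o(\varepsilon_n^2).$$
*Then, uniformly over that subset,*
$$\mathcal R_x(\bar\beta)=E\sum_{j\ge j_1}\omega_x(z_k)\bar\Delta_\lambda^2+o(\varepsilon_n^2),\qquad \mathcal K(\Pi_n)=\tfrac12E\sum_{j\ge j_1}\omega_*(z_k)\bar\Delta_\lambda^2+o(\varepsilon_n^2).$$

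*Proof.* By (A2), $\mathcal I_f/n\to\mathcal I_0$ uniformly on $\mathcal H_n$, and $h=O(1/n)$. Hence $\chi^{3/2}=o(\varepsilon_n^2)$.

On $\mathcal W$ there is no truncation at $\pm B$, and $|\delta_i-(W-f)(Z_i)|\le\eta_n|(W-f)(Z_i)|$. By (6) and Jensen's inequality, outside a rare event,
$$\frac1n\sum_i(1+\xi_i^2)\big(\bar\delta_i-\bar\Delta(Z_i)\big)^2\le C\eta_n^2\varepsilon_n^2\log^6n+O(n^{-10})=o(\varepsilon_n^2).$$
Rare events contribute $o(\varepsilon_n^2)$ to all expectations here, because $\bar\delta$ is bounded. Applying (7) to each entry of $A_{\bar\delta}$ gives $E\|A_{\bar\delta}\|_F^2=o(\varepsilon_n^2)$.

Write $T_{\bar\delta}=U'D_{\bar\delta}\xi-A_{\bar\delta}\gamma$. The vector $\bar\delta$ depends only on the $|\xi_i|$. Averaging over signs gives
$$E|A_{\bar\delta}\gamma|^2=E\sum_i\xi_i^2|A_{\bar\delta}u_i|^2=o(\varepsilon_n^2),\qquad E(\hat x'U'D_{\bar\delta}\xi)^2=E\sum_i(\hat x'u_i)^2\xi_i^2\bar\delta_i^2 .$$
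The weights $n(\hat x'u_i)^2$ have the form allowed in Lemma A.2, and their function $w$ converges uniformly to $\omega_x$. The same is true of $n|u_i|^2$, with limit $\omega_*$. Now apply (6), (3) and (4). ∎

We also record a Riemann sum. By (2) and uniform continuity, for $\omega=\omega_x$ or $\omega_*$,
$$\sum_{k:\ j_1\le j\le j_2}\omega(z_k)s_k^2m_k\,\rho(\bar\tau_k)=\mathcal E_n(\omega)+o(\varepsilon_n^2),\qquad \bar\tau_k=L2^{-j(\alpha+d/2)}/s_k . \tag{23}$$
The levels with $|j-j_*|>l$ contribute at most $C(2^{-ld}+2^{-2\alpha l})\varepsilon_n^2$ to this sum.

### B.3 Proof of Theorem 4.3

Fix $l$, and define a prior $\Pi$ as follows. Below level $j_*-l$, use the coefficients of $f_0$. Above level $j_*+l$, use zero. On the remaining levels, take independent coefficients $s_kt_\lambda$. The law $G$ of $t_\lambda$ is supported on $[-\bar\tau_k,\bar\tau_k]$ and satisfies $\operatorname{mmse}(G)\ge\rho(\bar\tau_k)-1/n$.

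For large $n$, this prior is supported in $\mathcal H_n$. Any two functions in its support differ by $O(\varepsilon_n)$ in supremum norm and agree below level $j_1$. So Lemma B.1 applies uniformly over the support, with $\mathcal W$ the whole support and $R=R_0=O(N_n)$.

We claim that, uniformly over the random coordinates,
$$\int E\bar\Delta_\lambda^2\,d\Pi\ge s_k^2\big(\rho(\bar\tau_k)-o(1)\big). \tag{24}$$
Revealing all the other coefficients can only reduce the Bayes risk. After rescaling the errors, the remaining experiment has likelihood ratio $\ell_t$ relative to $t_\lambda=0$, with
$$\log\ell_t=t\zeta_\lambda-\tfrac14s_k^2t^2\sum_i\psi_\lambda(Z_i)^2\xi_i^2\,(1+O(n^{-c}))=t\zeta_\lambda-\tfrac12t^2+o_P(1).$$
This holds uniformly for bounded $t$. The score $\zeta_\lambda$ is asymptotically standard normal by Lemma A.3, and $E\ell_t^2$ is bounded. The Bayes risk for $t_\lambda$ equals
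$$\int t^2dG-E\,\frac{(\int t\ell_t\,dG)^2}{\int\ell_t\,dG}.$$
The supports of the laws $G$ are uniformly bounded. Along any subsequence on which $G$ converges weakly to some $G_\infty$, uniform integrability shows that both this risk and $\operatorname{mmse}(G)$ converge to $\operatorname{mmse}(G_\infty)$. This proves (24).

By Lemma B.1, (23) and (24),
$$\int\mathcal R_x(\bar\beta)\,d\Pi\ge\mathcal E_n(\omega_x)-C(2^{-ld}+2^{-2\alpha l})\varepsilon_n^2-o(\varepsilon_n^2).$$
The same inequality holds for $2\int\mathcal K(\Pi_n)\,d\Pi$, with $\omega_*$ in place of $\omega_x$.

Let $v_f=x'\mathcal I_f^{-1}x$. For every estimator, Lemma A.5 gives
$$\sup_{\beta,f}\mathcal R_x(\tilde\beta)\ge\frac{\int v_f\,\mathcal R_x(\bar\beta)\,d\Pi}{\int v_f\,d\Pi}=(1+o(1))\int\mathcal R_x(\bar\beta)\,d\Pi .$$
The equality uses (21) and the uniform convergence $v_f/v_{f_0}\to1$. For the divergence, Lemma A.5 applies directly. Let $n\to\infty$ and then $l\to\infty$. ∎

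### B.4 Proof of Theorem 4.4

By Theorem 4.3, only the upper bounds remain. All estimates are uniform in $f\in\mathcal H_n$.

*Step 1: localization.* For $j_*\le J\le j_2$ and large $n$, the true coefficients on the levels $j\le J$ satisfy $|f_\lambda|\le H_{jJ}/2$. In the Pólya urn representation of the Dirichlet process, each coefficient is a fresh draw from the base measure with probability at least $1/m_k$. Hence, given such a $J$,
$$\Pi\big(\text{a specified set of }D\text{ coefficients on levels }j\le J\text{ is within }1/n\text{ of the truth}\big)\ge n^{-CD}. \tag{25}$$
Taking $J=j_*$ shows that $\Pi(\|W-f\|_\infty\le C\varepsilon_n,\ J=j_*)\ge e^{-CN_n\log n}$.

Furthermore, $\Pi(J>j_2)\le Ce^{-cN_n\log^2n}$. The set $\{J\le j_2\}$ has entropy $O(N_n\log^4n)$ at supremum distance $1/n$. So (A1) holds with $R_0\asymp N_n\log n$ and $R\asymp N_n\log^4n$.

If $J\le j_2$, then
$$|W(z)-W(z')|\le C\log n\sum_je^{-\sqrt j}\min(1,2^j|z-z'|).$$
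Thus $W$, $\tilde f$ and $f$ each oscillate by at most $\eta_n/4$ on any dyadic cube of volume comparable to $\varepsilon_n$, provided the constant in $\eta_n$ is small. Such a cube contains at least $cn\varepsilon_n$ design points, and $n\varepsilon_n\eta_n^2\gg N_n\log^5n$. Therefore $|\tilde f-f|_n^2\le CN_n\log^5n$ forces $\|\tilde f-f\|_\infty\le\eta_n$, and hence $\tilde f=W$.

Define
$$\mathcal W=\{J\le j_2,\ \|W-f\|_2^2\le\varepsilon_n^2\log^5n\}.$$
By the preceding observation and (6), this set satisfies (22) and contains $\{J\le j_2,\ |\tilde f-f|_n^2\le CR\}$. Lemma A.1 gives $E\mu(\mathcal W^c)=O(n^{-40})$.

From now on, fix data outside the rare events of Lemmas A.2 and A.3. Steps 2–5 are deterministic.

*Step 2: a Gaussian surrogate.* Put $t_\lambda=\theta_\lambda/s_k$ and $\Delta=W-f$. On $\mathcal W$,
$$\log\ell=\tfrac12\sum_i\Delta(Z_i)(1-\xi_i^2)-\tfrac14(1+O(\eta_n))\sum_i\Delta(Z_i)^2\xi_i^2 .$$
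By (6), up to an additive term free of the parameter,
$$\log\ell=\ell^\circ(t^\circ)+\sum_{j_1\le j\le j_2}\big(y_\lambda t_\lambda-\tfrac12t_\lambda^2\big)+O(\eta_nN_n\log^5n), \tag{26}$$
where
$$\ell^\circ(t^\circ)=(\zeta^\circ)'(t^\circ-\tau^\circ)-\frac n4\int g(\Delta^\circ)^2 .$$
Let $\tilde\mu$ be the probability on $\{J\le j_2\}$ whose density with respect to $\Pi$ is proportional to the exponential of the two main terms in (26).

Up to a constant, that exponent is $\zeta'(t-\tau)$ minus a quadratic form comparable to $|t-\tau|^2$. Here the vectors range over the levels $j\le j_2$, and $|\zeta|^2\le CN_n\log^4n$. On the prior ball of Step 1, the exponent is at least $-CN_n\log^2n$. Off $\mathcal W$, it is at most $-cN_n\log^5n$. Hence $\tilde\mu(\mathcal W)\ge1/2$, and for every event $\mathcal A$,
$$\mu(\mathcal A\mid\mathcal W)\le2\exp(C\eta_nN_n\log^5n)\,\tilde\mu(\mathcal A). \tag{27}$$
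Under $\tilde\mu$, given $J$, the vector $t^\circ$ and the blocks on the levels $j\ge j_1$ are independent.

*Step 3: low levels and the choice of $J$.* Let $\Gamma_J$ be the sum of $m_k\kappa_k$ over the blocks with $j_1\le j\le J$, and put $\Gamma=\Gamma_{j_2}$. By (9), integrating out these blocks gives the factor $\exp(\Gamma_J+o(N_n))$.

Let $v_k=\int t^2dG_k$. The maximum entropy property of the normal law and convexity give
$$\tfrac12\big(v_k-\log(1+v_k)\big)\le\kappa_k\le\tfrac12v_k .$$
In particular, $v_k\le4\kappa_k+2\sqrt{\kappa_k}$. Moreover,
$$\sum_{k\text{ at level }j}m_kv_k\le CN_n2^{-2\alpha(j-j_*)} . \tag{28}$$

Choose $J'$ with $2^{J'd}\asymp N_n\sqrt{\log n}$. Then $\Pi(J=J')=e^{-o(N_n)}$, and $\Gamma-\Gamma_{J'}=o(N_n)$ by (28). By (25), $\int e^{\ell^\circ}d\Pi(\cdot\mid J')\ge e^{-o(N_n)}$. So the normalizing constant of $\tilde\mu$ is at least $e^{\Gamma-o(N_n)}$. On the other hand,
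$$\ell^\circ\le C|\zeta^\circ|^2-c|t^\circ-\tau^\circ|^2,\qquad |\zeta^\circ|^2=o(N_n).$$
Thus, for every fixed $\eta>0$,
$$\tilde\mu\big(|t^\circ-\tau^\circ|^2+\Gamma-\Gamma_J>\eta N_n\big)\le e^{-c\eta N_n+o(N_n)}. \tag{29}$$

Let $\hat t$ be the vector of Bayes rules on the levels $j_1\le j\le j_2$. Let $\hat t^J$ be the same vector with the levels above $J$ set to zero. By (8), $\sum_{\lambda\in k}\hat t_\lambda^2\le m_k(v_k+Cn^{-c})$. Suppose that $\Gamma-\Gamma_J\le\eta N_n$. Up to level $j_*+l$, use $v_k\le4\kappa_k+2\sqrt{\kappa_k}$ and the Cauchy–Schwarz inequality. Above that level, use (28). This gives, for every fixed $l$,
$$|\hat t-\hat t^J|^2\le C\big(\eta+\sqrt{\eta2^{ld}}+2^{-2\alpha l}\big)N_n+o(N_n). \tag{30}$$

*Step 4: the posterior mean.* Let $a$ be any vector on the levels $j_1\le j\le j_2$ with $|a|^2\le N_n$. Take $\Lambda=(M\log n)^{12}$, which is a power of $\log n$. These levels contain $O(N_n\log^3n)$ coordinates. So (9) and (10) give, for $s>0$,
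$$\tilde\mu\big(e^{sa'(t-\hat t^J)}\mid J\big)\le\exp\{C\Lambda s^2N_n+o(N_n/\Lambda)\}.$$
With $s=\eta/(2C\Lambda)$, we obtain
$$\tilde\mu\big(a'(t-\hat t^J)>\eta N_n\big)\le\exp\{-c\eta^2N_n/\Lambda+o(N_n/\Lambda)\}, \tag{31}$$
uniformly in $a$.

Since $\eta_n\log^5n=o(1/\Lambda)$, inequality (27) transfers (29) and (31) to $\mu(\cdot\mid\mathcal W)$. The variables being averaged are polynomially bounded on $\mathcal W$, so the exceptional sets are negligible in posterior means.

Let $\bar t=\mu(t\mid\mathcal W)$. Take $a$ of length $\sqrt{N_n}$ in the direction of $\bar t-\hat t$ on the levels $j_1\le j\le j_2$. Combine (29)–(31), and let $n\to\infty$, then $\eta\to0$, then $l\to\infty$. We conclude that
$$|\bar t^\circ-\tau^\circ|^2+\sum_{j_1\le j\le j_2}(\bar t_\lambda-\hat t_\lambda)^2=o(N_n). \tag{32}$$

*Step 5: conclusion.* By (8), for every block on the levels $j_1\le j\le j_2$,
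$$\sum_{\lambda\in k}(\hat t_\lambda-\tau_\lambda)^2=m_k\{\operatorname{mmse}(G_k)+O(n^{-c})\}\le m_k\{\rho(\bar\tau_k)+Cn^{-c}\}.$$
The part of $f$ above level $j_2$ has squared norm $o(\varepsilon_n^2)$. Together with (32) and (23), this yields
$$\|\bar\Delta^\circ\|_2^2=o(\varepsilon_n^2),\qquad \|\bar\Delta\|_2^2=O(\varepsilon_n^2),\qquad \sum_{j\ge j_1}\omega(z_k)\bar\Delta_\lambda^2\le\mathcal E_n(\omega)+o(\varepsilon_n^2)$$
for $\omega=\omega_x$ and $\omega=\omega_*$. On the excluded rare events, $\|\bar\Delta\|_2^2\le\varepsilon_n^2\log^5n$, so the same bounds hold in expectation. Lemma B.1 completes the proof. ∎

## C Auxiliary theorem for this paper

The following result is used only for Corollary 4.2. It is the case $t=1$ of the statement reproduced as Theorem C.5 in [S].

**Theorem C.1** (de Jonge and van Zanten, 2012). *Given $\tilde K$, let $W$ be a tensor-product spline of order $q$ on $\tilde K^d$ equal cubes, with independent standard normal B-spline coefficients. Suppose that, for positive constants $C_1,C_2,D_1,D_2$ and all $m\ge1$,*
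$$C_1e^{-D_1m^d\log m}\le P(\tilde K=m)\le C_2e^{-D_2m^d\log m}.$$
*Let $w_0\in C^\alpha([0,1]^d)$ for an integer $1\le\alpha\le q$, and put $\tilde\varepsilon_n=(n/\log n)^{-\alpha/(2\alpha+d)}$. For every $C>0$ there are constants $c_1,D>0$ and measurable sets $U_n$ such that, for large $n$,*
$$P(\|W-w_0\|_\infty\le2c_1\tilde\varepsilon_n)\ge e^{-nc_1^2\tilde\varepsilon_n^2},\qquad P(W\notin U_n)\le e^{-Cnc_1^2\tilde\varepsilon_n^2},$$
$$\log\mathcal N(2\tilde\varepsilon_n,U_n,\|\cdot\|_\infty)\le Dn\tilde\varepsilon_n^2 .$$

## References

[S] The source manuscript, on adaptive Bayesian analysis of linear regression with conditional heteroskedasticity under hierarchical Gaussian spline and log-spline priors.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* 10.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

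Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* 34.

Datta, S. (1991). Asymptotic optimality of Bayes compound estimators in compact exponential families. *Ann. Statist.* 19.

de Jonge, R. and van Zanten, J. H. (2012). Adaptive estimation of multivariate functions using conditionally Gaussian tensor-product spline priors. *Electron. J. Stat.* 6.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.

Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp.*

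Golubev, G. and Härdle, W. (2002). On adaptive smoothing in partial linear models. *Math. Methods Statist.* 11.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *J. Amer. Statist. Assoc.* 79.

Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *J. Amer. Statist. Assoc.* 62.

Linton, O. (1996). Second order approximation in a linear regression with heteroskedasticity of unknown form. *Econometric Rev.* 15.

Norets, A. (2015). Bayesian regression with nonparametric heteroskedasticity. *J. Econometrics* 185.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55.

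Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Rothenberg, T. J. (1984). Approximate normality of generalized least squares estimates. *Econometrica* 52.

Yang, Y., Cheng, G. and Dunson, D. B. (2015). Semiparametric Bernstein–von Mises theorem: second order studies. arXiv:1503.04493.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* 33.
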